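\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand\amax{\bar{a}}
\newcommand\vmax{\bar{v}}
\newcommand\sat{\sigma_{\amax}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Safety and Recovery for Dynamic-Headway Platooning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a vehicle cuts in ahead of a platoon, the first follower must avoid a collision and then return to its usual spacing. Barkai, Kreiss, Varma and Mor\u{a}rescu proposed a saturated feedback for this task, for double-integrator vehicles with a common acceleration bound and a leader that never reverses. Their main theorem says that, under a lower bound on the gain, a braking-distance safety constraint is preserved, and that constant time headway is recovered if the leader's speed becomes constant. This letter gives a short, self-contained proof with the same gain bound and the same initial states. It rests on one differential inequality, valid with or without saturation, and uses no Lyapunov function and neither Nagumo's nor LaSalle's theorem. The feedback alone does not enforce the follower's speed limits. When they are imposed as hard constraints, the same proof gives safety, and gives recovery if the final speed lies strictly between them.
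\end{abstract}

\section{Introduction}\label{sec:intro}

Spacing rules for automated vehicles have long served two purposes. Rules that are quadratic in the velocities reserve enough room for an emergency stop~\cite{SBS}, while Constant Time Headway (CTH) is the usual choice for cruising~\cite{IC}. A cut-in calls for both, since the newcomer may be much slower than the platoon behind it.

Several recent designs address safety and cruising together. Theodosis \emph{et al.}~\cite{TSB} obtain collision avoidance and bounded speeds from a nonlinear CTH law. Trakas \emph{et al.}~\cite{TBB} combine a braking-distance margin with funnel control. Our subject is the controller of Barkai \emph{et al.}~\cite{BKVM}, which includes the difference of the braking distances in the CTH error and regulates the result by a saturated feedback. Their main result \cite[Thm.~4.2]{BKVM} asserts safety and asymptotic recovery of CTH under an explicit bound on the gain.

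The proof in~\cite{BKVM}, the only one we know of, has three parts. A preliminary lemma keeps the velocity away from a singularity of the feedback, by examining the unsaturated regime and each saturated regime. Nagumo's theorem then gives safety, with cases for the sign of the relative velocity and again for saturation. Recovery is derived from LaSalle's principle and a Lyapunov function whose derivative involves that of the feedback. This last computation covers only the unsaturated regime (Remark~\ref{rem:W}).

In this letter, we replace the regime analysis by a single lower bound on the derivative of the error. It says that a sufficiently negative error grows at least as fast as the headway term can shrink, and this gives safety. Safety in turn excludes the singularity, so no preliminary well-posedness lemma is needed. The same bound shows that the error, and hence the relative velocity, eventually keeps one sign behind a cruising leader. The gap is then monotone, and its limit is easy to identify. The feedback is never differentiated.

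The tools are classical. We test a sign condition outside a set instead of on its boundary, as in the comparison approach to barrier functions~\cite{KAC}. Convergence through eventual monotonicity is familiar from planar cooperative systems~\cite{Hirsch}, and sign regions are used together with an energy function for another car-following model in~\cite{CGK}. The two terms of our bound appear in the proof of \cite[Lem.~4.1]{BKVM}, each for its own regime, as does the persistence of a non-negative error. Our contribution is to merge them and derive the whole theorem from the result. The only outside fact we use is local existence, uniqueness and continuation for ordinary differential equations.

Section~\ref{sec:model} recalls the model and the statement to be proved. Section~\ref{sec:tools} gives two short lemmas, and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:ex} shows that the restrictions in the statements are necessary, and Section~\ref{sec:conc} concludes.

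\paragraph*{Notation} We write $\sat(x)=\max(-\amax,\min(x,\amax))$. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere. A function $y$ \emph{eventually keeps a sign} if $y(t)\geq0$ for all large $t$, or $y(t)\leq0$ for all large $t$.

\section{Vehicle Model and Problem Statement}\label{sec:model}

The model and the controller are those of~\cite{BKVM}. Only one pair of vehicles is involved, so we drop the index of the pair. The leader $\Sigma_0$ and the follower $\Sigma_1$ obey
\begin{equation}\label{eq:vehicle}
 \dot p_i=v_i,\qquad \dot v_i=u_i,\qquad i=0,1.
\end{equation}
The gap is $\tilde p\coloneqq p_0-p_1$ and the relative velocity is $\tilde v\coloneqq v_0-v_1$. Fix an acceleration bound $\amax>0$, a speed bound $\vmax>0$, a time gap $h>0$, and standstill and safety distances $r>d_s>0$.

\begin{assumption}\label{asm:leader}
The input $u_0$ is piecewise continuous, and $|u_0(t)|\leq\amax$ and $v_0(t)\in[0,\vmax]$ for all $t\geq0$.
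\end{assumption}

The braking margin, the safety function and the safe set are
\begin{gather*}
 q\coloneqq\frac{v_1^2-v_0^2}{2\amax},\qquad
 s\coloneqq\tilde p-d_s-\max(0,q),\\
 \mathcal S\coloneqq\{(\tilde p,v_0,v_1)\in\mathbb R_{>0}\times[0,\vmax]^2 : s\geq0\}.
\end{gather*}
With the augmented error $\bar e\coloneqq\tilde p-r-hv_1-q$ and a gain $\lambda>0$, the feedback is defined for $v_1>-\amax h$ by
\begin{equation}\label{eq:law}
 u_1=\sat\!\left(\frac1h\left(\tilde v+\lambda\bar e+\frac{hv_0u_0-v_1\tilde v}{h\amax+v_1}\right)\right).
\end{equation}

Theorem~4.2 of~\cite{BKVM} states that, under Assumption~\ref{asm:leader} and
\begin{equation}\label{eq:gain}
 \lambda\geq\frac{\amax h}{r-d_s},
\end{equation}
the safe set is forward invariant, and that $(\bar e,\tilde v)\to0$ if $u_0$ eventually vanishes. The condition $v_1\in[0,\vmax]$ in $\mathcal S$ needs a comment. The proof in~\cite{BKVM} concerns the inequality $s\geq0$, and its preliminary lemma allows $v_1<0$. The simulations there impose $v_1\in[0,\vmax]$ as a hard constraint. Without that constraint $v_1$ can leave $[0,\vmax]$ (Section~\ref{sec:ex}), so invariance must then be read as preservation of $s\geq0$. We treat both settings.

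\begin{prob}\label{pb}
Under Assumption~\ref{asm:leader} and~\eqref{eq:gain}, show that from every initial state in $\mathcal S$:
\begin{enumerate}
 \item the solution of \eqref{eq:vehicle}--\eqref{eq:law} is global, satisfies $s\geq0$, and has $(\bar e,\tilde v)\to0$ if $u_0$ eventually vanishes;
 \item with hard speed limits, the state never leaves $\mathcal S$.
\end{enumerate}
\end{prob}

\section{Sign Preservation and a One-Sided Estimate}\label{sec:tools}

Every invariance claim below comes from the following standard fact.

\begin{lemma}\label{lem:sign}
Let $y$ be locally absolutely continuous on an interval, with $\dot y\geq0$ wherever $y<0$. Once $y$ is non-negative, it stays so. In particular, on an interval $[t_0,\infty)$, $y$ eventually keeps a sign.
\end{lemma}
\begin{proof}
If $y(t_1)\geq0>y(t_2)$ with $t_1<t_2$, let $\tau$ be the last zero of $y$ in $[t_1,t_2]$. Then $y(t_2)=\int_\tau^{t_2}\dot y\,dt\geq0$, a contradiction.
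\end{proof}

To shorten the formulas, set $k\coloneqq\lambda/h$ and $\delta\coloneqq r-d_s$, so that~\eqref{eq:gain} reads $k\delta\geq\amax$. Also set
\[
 g\coloneqq h+\frac{v_1}{\amax},\qquad
 b\coloneqq v_0\Bigl(1+\frac{u_0}{\amax}\Bigr),\qquad
 f\coloneqq\frac{b-v_1}{g}.
\]
The domain of the feedback is $g>0$. Collecting the terms in $\tilde v$ in~\eqref{eq:law}, and differentiating $\bar e$, we get
\begin{equation}\label{eq:loop}
 u_1=\sat(f+k\bar e),\qquad \dot{\bar e}=b-v_1-gu_1=g(f-u_1).
\end{equation}
Assumption~\ref{asm:leader} gives $b\geq0$, hence
\begin{equation}\label{eq:f}
 g(f+\amax)=b+\amax h\geq\amax h.
\end{equation}

\begin{lemma}\label{lem:key}
Under Assumption~\ref{asm:leader}, every solution of \eqref{eq:vehicle}--\eqref{eq:law} satisfies
\begin{equation}\label{eq:key}
 \dot{\bar e}\geq\min(\amax h,\,-kg\bar e).
\end{equation}
\end{lemma}
\begin{proof}
Since $u_1\leq\max(-\amax,f+k\bar e)$, we have $f-u_1\geq\min(f+\amax,-k\bar e)$. Multiply by $g$ and use~\eqref{eq:f}.
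\end{proof}

\section{Closed-loop Analysis of the First Follower}\label{sec:main}

\subsection{Main result}

We can now settle item 1) of Problem~\ref{pb}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:leader} and~\eqref{eq:gain} hold. From every initial state in $\mathcal S$, the closed loop \eqref{eq:vehicle}--\eqref{eq:law} has a unique solution on $[0,\infty)$, and $s(t)\geq0$ for all $t\geq0$. If moreover $u_0(t)=0$ for all $t\geq t_c$, then $\bar e(t)\to0$ and $\tilde v(t)\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
On $\{g>0\}$, the vector field is piecewise continuous in $t$ and locally Lipschitz in $(\tilde p,v_1)$, uniformly in $t$. So there is a unique maximal solution on some $[0,T)$, and if $T<\infty$ it leaves every compact subset of $\{g>0\}$ \cite[Sec.~3.1]{Khalil}.

\emph{Step 1 (safety).} Let
\[
 z\coloneqq\tilde p-d_s-q=\bar e+\delta+hv_1 .
\]
Then $s=\min(z,\tilde p-d_s)$, both entries are initially non-negative, and
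\begin{equation}\label{eq:z}
 \dot z=\dot{\bar e}+hu_1=b-v_1\Bigl(1+\frac{u_1}{\amax}\Bigr).
\end{equation}
Suppose $z<0$. If $v_1\leq0$, the last expression is non-negative. If $v_1>0$, then $g>h$ and $-k\bar e>k\delta\geq\amax$, so~\eqref{eq:key} gives $\dot{\bar e}\geq\amax h\geq-hu_1$. Either way $\dot z\geq0$, so $z\geq0$ on $[0,T)$ by Lemma~\ref{lem:sign}.

Consequently, $\tilde p<d_s$ implies $q<0$, hence $|v_1|<v_0$ and $\dot{\tilde p}>0$. By Lemma~\ref{lem:sign} again, $\tilde p\geq d_s$. Thus $s\geq0$ on $[0,T)$.

\emph{Step 2 (global existence).} Let $g_\star\coloneqq\amax h/(\amax+k\delta)$, so that $0<g_\star<h\leq g(0)$. If $g<g_\star$, then $v_1<0$, so $z\geq0$ gives $\bar e\geq-\delta$. By~\eqref{eq:f},
\[
 f+k\bar e\geq\frac{\amax h}{g}-\amax-k\delta>0,
\]
and so $\dot g=u_1/\amax>0$. Lemma~\ref{lem:sign} yields $g\geq g_\star$. Since $|u_1|\leq\amax$ keeps the state bounded on bounded time intervals, $T=\infty$.

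\emph{Step 3 (recovery).} For $t\geq t_c$, the speed $v_0$ is constant and
\begin{equation}\label{eq:cruise}
 -\dot{\tilde v}=u_1=\sat(\tilde v/g+k\bar e).
\end{equation}
By~\eqref{eq:key} and Lemma~\ref{lem:sign}, $\bar e$ eventually keeps a sign. From then on, \eqref{eq:cruise} shows that Lemma~\ref{lem:sign} applies to $\tilde v$ if $\bar e\leq0$, and to $-\tilde v$ if $\bar e\geq0$. So $\tilde v$ eventually keeps a sign too. Hence $\tilde p$ is eventually monotone and has a limit $L\in[d_s,\infty]$.

If $L=\infty$, then eventually $\tilde v\geq0$, so $-\amax h<v_1\leq v_0$ and $\bar e\to\infty$. By~\eqref{eq:cruise}, $u_1=\amax$ for all large $t$, which contradicts $v_1\leq v_0$. So $L$ is finite.

Since $|\ddot{\tilde p}|\leq\amax$, Taylor's formula gives, for every $\tau>0$,
\[
 |\tilde v(t)|\leq\frac{|\tilde p(t+\tau)-\tilde p(t)|}{\tau}+\frac{\amax\tau}{2}.
\]
Letting $t\to\infty$ and then $\tau\to0$ shows $\tilde v\to0$ (a special case of Barbalat's lemma). Therefore $\bar e\to\bar e_\infty\coloneqq L-r-hv_0$, and $\dot v_1\to\sat(k\bar e_\infty)$ by~\eqref{eq:cruise}. As $v_1$ converges, this limit is zero, so $\bar e_\infty=0$.
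\end{proof}

\begin{remark}[Forward motion]
To pass from the pair to the platoon, \cite{BKVM} also uses that $\bar e(0)\geq0$ implies $v_1\geq0$. This follows in the same way. By~\eqref{eq:key} and Lemma~\ref{lem:sign}, $\bar e$ stays non-negative. Then $v_1<0$ implies $f>0$ and $u_1>0$, so Lemma~\ref{lem:sign} applies to $v_1$.
\end{remark}

\begin{remark}[The Lyapunov route]\label{rem:W}
The function used in~\cite{BKVM} is $W=(u_1^2+k\tilde v^2)/2$. On an interval of saturation with $u_0=0$, it satisfies $\dot W=-k\tilde vu_1$. This is positive when a faster follower is far enough behind to accelerate at $\amax$. The classical remedy is to replace $u_1^2/2$ by $\int_0^{f+k\bar e}\sat(x)\,dx$, but one must still differentiate the feedback and apply an invariance principle. Step~3 does neither.
\end{remark}

\subsection{Hard speed limits}

For item 2) of Problem~\ref{pb}, define the \emph{speed-limited loop} as follows. The acceleration $u_1$ is $0$ if $v_1\leq0$ and the command~\eqref{eq:law} is negative, or if $v_1\geq\vmax$ and the command is positive. Otherwise it equals the command. Because the proof above uses only signs, it carries over.

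\begin{corollary}\label{cor:limits}
Let Assumption~\ref{asm:leader} and~\eqref{eq:gain} hold. Every solution of the speed-limited loop that starts in $\mathcal S$ stays in $\mathcal S$. If the solution is defined on $[0,\infty)$, $u_0(t)=0$ for $t\geq t_c$, and $0<v_0(t_c)<\vmax$, then $\bar e\to0$ and $\tilde v\to0$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:sign} gives $v_1\in[0,\vmax]$, so $g\geq h$. The formulas for $\dot{\bar e}$ and $\dot z$ hold for any $u_1$, and Lemma~\ref{lem:key} needs only $u_1\leq\sat(f+k\bar e)$. The limiter violates this inequality only when $v_1=u_1=0$, and then $\dot z=\dot{\bar e}=b\geq0$. So Lemma~\ref{lem:sign} still applies to $z$ and $\bar e$, and Step~1 gives $s\geq0$.

In Step~3, replacing $u_1$ by $0$ preserves the weak sign conditions on $\dot{\tilde v}$, so $L$ exists. The case $L=\infty$ is excluded as before, since the limiter does not block acceleration while $v_1\leq v_0<\vmax$. Thus $v_1\to v_0\in(0,\vmax)$. The limiter is then eventually inactive, and $\bar e_\infty=0$ follows as before.
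\end{proof}

\section{Examples}\label{sec:ex}

Two examples show why the speed limits must be treated separately. Both start in $\mathcal S$, with a gain satisfying~\eqref{eq:gain}.

First, let $v_0\equiv0$, $v_1(0)=0$ and $\tilde p(0)=d_s$. Then~\eqref{eq:law} gives $u_1(0)=\sat(-k\delta)=-\amax$, so the unconstrained follower reverses. Recovery requires $\tilde p\to r$, whereas the gap cannot grow as long as $v_1\geq0$.

Second, let $v_0\equiv\vmax$, $v_1(0)=\vmax$ and $\tilde p(0)>r+h\vmax$. Then $u_1(0)>0$, so the unconstrained follower exceeds $\vmax$. Recovery requires $\tilde p\to r+h\vmax$, whereas the gap cannot shrink as long as $v_1\leq\vmax$.

In these examples, no controller achieves both recovery and $v_1\in[0,\vmax]$. Hence neither speed bound can be added to the conclusion of Theorem~\ref{thm:main}, and neither endpoint can be admitted in the recovery statement of Corollary~\ref{cor:limits}.

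The gain bound cannot be lowered either. Suppose $k\delta<\amax$, and take $v_0\equiv0$, $v_1(0)=\varepsilon>0$ and $\tilde p(0)=d_s+\varepsilon^2/(2\amax)$, so that $s(0)=z(0)=0$. As $\varepsilon\to0$, we have $u_1(0)\to-k\delta>-\amax$. For small $\varepsilon$, \eqref{eq:z} gives $\dot z(0)<0$, and $s$ becomes negative.

\section{Concluding remarks}\label{sec:conc}

We derived the safety and recovery theorem of~\cite{BKVM} from the estimate~\eqref{eq:key} and an elementary sign lemma. Proving safety first shortens the rest, because it keeps the feedback away from its singularity and bounds the eventually monotone gap from below. The argument also covers hard speed limits, with recovery for final speeds in $(0,\vmax)$. Like the original theorem, it assumes that the leader's acceleration is known exactly and without delay.

\end{document}
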